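\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\A{{\mathcal A}}
\def\te{\theta}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An elementary proof of the Harrell--Henrot triangle theorem,
and of the characterization of the farthest convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrell and Henrot proved that, among planar convex sets with prescribed
perimeter and Steiner point, only triangles and segments can locally maximize
a strictly convex quadratic integral of the support function. We give a short
proof that starts from the definition of the support function: cut the boundary
at four extreme points, rescale the four arcs, and take the convex hull.
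It needs no optimality conditions, curvature measures or differential
equations, and no existence or decomposition theorem for convex sets.
We also prove directly their two results that the farthest convex set is a
segment. For the $L^2$ distance, one Fourier estimate replaces the whole
analysis of critical triangles.
\end{abstract}

\section{Introduction}
Fix the perimeter and the Steiner point of a planar convex set, and try to make
a convex quadratic integral of its support function $h$ as large as possible.
Which shapes can result? The main theorem of Harrell and Henrot
\cite[Theorem 2.3]{HH} answers that, under a positivity assumption, even a
local maximizer must be a triangle or a segment. Their motivating example was
the squared $L^2$ distance to a given set of the same class, for which they
went on to show that only segments are optimal.

Two routes to the triangle theorem are available, and both pass through the
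curvature measure $h''+h$. The proof in \cite{HH}, which adapts ideas of
Lachand-Robert and Peletier and of Lamboley and Novruzi \cite{LaNo}, rests on
first and second order optimality conditions with a multiplier in a Sobolev
space. These are tested against the solutions of four boundary value problems.
The shorter route is to observe that a maximizer of a strictly convex functional
is indecomposable for Minkowski addition; this reasoning appears, for
other functionals, in \cite[Theorem 2.1]{BFL} and recently in \cite{Hao}.
The difficulty then lies in the theorem that the indecomposable planar sets are
the triangles and segments, which was stated by Gale \cite{Gal} and proved by
Meyer \cite{Mey} and Silverman \cite{Sil}; see also
\cite[Theorem 3.2.11]{Sch}. The shortest proof of it that we know is the one
in \cite[Theorem 3.13]{BFL}, credited there to Bronshtein. In the plane, it
replaces the set by its curvature measure, reweights four pieces of the measure,
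and returns to convex sets by the Minkowski--Alexandrov existence and uniqueness
theorem. The measures carried by at most three points are then identified with
triangles and segments.

From these arguments we keep the use of strict convexity and the idea of playing
four parameters against three constraints. Our deformation is the geometric
counterpart of Bronshtein's reweighting, and for a quadrilateral it is the
familiar change of side lengths with fixed directions. The simplification is
that the passage to measures and back disappears. The competitors are defined as
convex hulls, so their existence and convexity need no proof. Their support
functions can be read off, because a path that goes uphill still does so after
its pieces have been rescaled. Finally, we count extreme points, so the
conclusion is directly that the set has at most three vertices.

Section \ref{sec2} contains the notation, a lemma, and the complete proof of the
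main theorem. Section \ref{sec3} treats the farthest convex set without using
that theorem. After some pointwise bounds for the support function, we deal
first with the Hausdorff distance and then with the $L^2$ distance, where
averaging over segments takes the place of the longest argument in \cite{HH}.

\section{Notation and the main theorem}\label{sec2}
\subsection{Notation}
We identify $\R^2$ with $\mathbb C$ and write $\T=\R/2\pi\mathbb Z$.
Convex sets are nonempty and compact. Such a set $K$ is the convex hull of its
extreme points, and it is determined by its support function
$$h_K(\te):=\max_{x\in K}\,x\cdot e^{i\te},\qquad \te\in\T,$$
which is Lipschitz. For these basic facts see \cite[Chapter 1]{Sch}.
The admissible class $\A$ consists of the convex sets with perimeter $2\pi$ and
Steiner point at the origin, that is, with
\begin{equation}\label{class}
\int_\T h_K\,d\te=2\pi,\qquad
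\int_\T h_K\cos\te\,d\te=\int_\T h_K\sin\te\,d\te=0 .
\end{equation}
The segments in $\A$ are the sets
$\Sigma_\alpha:=[-i\frac\pi2e^{i\alpha},i\frac\pi2e^{i\alpha}]$, whose support
functions are $\frac\pi2|\sin(\te-\alpha)|$.

\subsection{Rescaling arcs of the boundary}
Let $K$ be a convex set with interior points. For each $\te$, fix a point
$x_\te\in\partial K$ such that $h_K(\te)=x_\te\cdot e^{i\te}$.

\begin{lemma}\label{arcs}
Cut $\partial K$ into finitely many closed arcs, and let
$\Phi:\partial K\to\R^2$ be a map that has the form $x\mapsto r_jx+z_j$, with
$r_j>0$, on the $j$th arc. Then the support function of
$\conv\Phi(\partial K)$ is $\te\mapsto\Phi(x_\te)\cdot e^{i\te}$.
\end{lemma}

\begin{proof}
Fix $\te$ and call $x\cdot e^{i\te}$ the height of $x$. Since $K$ is convex,
its boundary consists of a left and a right side, each a graph over the height,
joined at the bottom and at the top by a point or a level segment. Hence from any
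$y\in\partial K$ we can walk along $\partial K$ to $x_\te$ without ever losing
height. On each arc, $\Phi$ multiplies differences of height by a positive
number, so the image of this walk never loses height either. Thus $\Phi(y)$ is no
higher than $\Phi(x_\te)$.
\end{proof}

\subsection{Integral functionals}
Let $a,b,c,d$ be bounded measurable functions on $\T$ with $a,b\ge0$ and
$a+b>0$ almost everywhere. This includes the case in which one of $a,b$ is
positive almost everywhere. Set
$$J(K):=\int_\T\bigl(a\,h_K^2+b\,{h_K'}^2+c\,h_K+d\,h_K'\bigr)\,d\te .$$
Local maximality may be understood for the Hausdorff distance, the $L^2$ or $H^1$
distance, or any other distance given by a norm on support functions.

\begin{theorem}[Harrell--Henrot]\label{main}
If $K$ maximizes $J$ locally in $\A$, then $K$ is a segment or a triangle.
\end{theorem}

\begin{proof}
Otherwise $K$ has four distinct extreme points $p_1,\dots,p_4$, which cut
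$\partial K$ into four arcs. Consider a vector field $w$ on $\partial K$ of the
form
$$w(x)=\lambda_jx+z_j\quad\mbox{on the $j$th arc}\qquad
(\lambda_j\in\R,\ z_j\in\R^2).$$
There are twelve real unknowns, and agreement of the formulas at
$p_1,\dots,p_4$ imposes eight homogeneous linear equations. For small $|t|$ all
the numbers $1+t\lambda_j$ are positive, so by Lemma \ref{arcs} the set
$K_t:=\conv\{x+tw(x):x\in\partial K\}$ satisfies
$$h_{K_t}=h_K+tv,\qquad\mbox{where}\quad v(\te):=w(x_\te)\cdot e^{i\te}.$$
In particular $v$ is Lipschitz. It depends linearly on $w$, and we impose
three more equations:
$$\int_\T v\,d\te=\int_\T v\cos\te\,d\te=\int_\T v\sin\te\,d\te=0 .$$
Since $8+3<12$, there is a solution in which the unknowns are not all zero.
By \eqref{class}, the corresponding sets $K_t$ belong to $\A$.

For small $t>0$, local maximality gives
$$0\ \ge\ J(K_t)+J(K_{-t})-2J(K)=2t^2\int_\T\bigl(a\,v^2+b\,{v'}^2\bigr)\,d\te .$$
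Therefore $vv'=0$ almost everywhere, and $v^2$ is constant. Having mean zero,
$v$ vanishes somewhere, so $v\equiv0$ and $K_t=K_{-t}=K$. Both points
$p_j\pm tw(p_j)$ then lie in $K$, and since $p_j$ is extreme, $w(p_j)=0$.
Each map $x\mapsto\lambda_jx+z_j$ thus vanishes at the two distinct ends of its
arc. Hence all the $\lambda_j$ and $z_j$ are zero, a contradiction.
\end{proof}

\begin{remark}
With $n$ extreme points there are $3n$ unknowns and $2n+3$ equations.
So if the values of $m$ further linear functionals of $h_K$ are prescribed, the
same proof shows that a local maximizer is a polygon, possibly degenerate, with
at most $m+3$ vertices.
\end{remark}

\section{The farthest convex set}\label{sec3}
\subsection{Preliminaries}
Given $C\in\A$, we look for the sets of $\A$ farthest from $C$ for the Hausdorff
distance and for the $L^2$ distance,
$$d_H(C,K)=\|h_C-h_K\|_\infty,\qquad
d_2(C,K)=\Bigl(\int_\T(h_C-h_K)^2\,d\te\Bigr)^{1/2}.$$
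In this section we do use the classical fact that the distribution $h_K''+h_K$
is a nonnegative measure. Writing $\mu_K:=\frac1{2\pi}(h_K''+h_K)$, we have
\begin{equation}\label{parts}
\int_\T\varphi\,d\mu_K=\frac1{2\pi}\,\langle\varphi''+\varphi,\,h_K\rangle
\end{equation}
for smooth $\varphi$ and, by mollification, for every continuous $\varphi$ such
that $\varphi''$ is a measure. For $K\in\A$ it follows from \eqref{class} that
$\mu_K$ is a probability measure with
\begin{equation}\label{closed}
\int_\T e^{\pm i\te}\,d\mu_K=0 .
\end{equation}
As in \cite{HH}, but with another normalization, we use the periodic Green
function given by $G(t):=(\pi-|t|)\sin|t|$ for $|t|\le\pi$. It satisfies
$G''+G=2\pi\delta_0-2\cos t$, so \eqref{parts} and \eqref{class} yield
\begin{equation}\label{green}
h_K(\alpha)=\int_\T G(\te-\alpha)\,d\mu_K(\te).
\end{equation}
The segment $\Sigma_\alpha$ has the measure
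$\frac12(\delta_\alpha+\delta_{\alpha+\pi})$. By \eqref{closed} and
\eqref{green}, it is the only set in $\A$ whose measure is carried by
$\{\alpha,\alpha+\pi\}$.

In the next lemma the upper bound is McMullen's \cite{McM}. Inequality
\eqref{three} refines the bound $\min h_K+\max h_K\ge\pi/2$ of
\cite[Theorem 3.1]{HH}. We obtain it by integrating directly a kernel inequality
that is used there within a perturbation argument.

\begin{lemma}\label{bounds}
Let $K\in\A$ and $\alpha\in\T$. Then $0\le h_K(\alpha)\le\pi/2$, with equality
on the left only for $K=\Sigma_\alpha$ and on the right only for
$K=\Sigma_{\alpha+\pi/2}$. Moreover,
\begin{equation}\label{three}
h_K(\alpha)+\tfrac12\,h_K(\alpha+\tfrac\pi2)+\tfrac12\,h_K(\alpha-\tfrac\pi2)
\ \ge\ \tfrac\pi2 .
\end{equation}
\end{lemma}

\begin{proof}
After a rotation we may take $\alpha=0$. We claim that
\begin{equation}\label{kernel}
G(t)\ge0,\qquad G(t)-\cos t\le\tfrac\pi2,\qquad
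G(t)+\tfrac\pi2|\cos t|\ge\tfrac\pi2 .
\end{equation}
By evenness it suffices to consider $t\in[0,\pi]$. The first inequality is clear,
and is strict except at $0$ and $\pi$. The second holds, strictly except at
$\pi/2$, because its left side has derivative $(\pi-t)\cos t$. For $t\le\pi/2$
the third follows from $\sin t+\cos t\ge1$. For $t=\pi-s$ with $0<s\le\pi/2$ it
reads $s\ge\frac\pi2\tan\frac s2$, which holds by convexity of the tangent on
$[0,\pi/4]$; at $t=\pi$ it is an equality.

Now integrate \eqref{kernel} against $\mu_K$, using \eqref{closed} and
\eqref{green}. For the term $\varphi=|\cos|$, apply \eqref{parts} with
$\varphi''+\varphi=2\delta_{\pi/2}+2\delta_{-\pi/2}$. This gives the three
inequalities of the lemma. Equality in the first or the second forces $\mu_K$ to
be carried by $\{0,\pi\}$ or by $\{\pm\pi/2\}$, respectively.
\end{proof}

\subsection{The case of the Hausdorff distance}
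The following statement contains \cite[Theorem 3.4]{HH}.

\begin{theorem}
Let $C\in\A$ and $M:=\max h_C$. Then $d_H(C,K)\le M$ for all $K\in\A$, with
equality exactly when $K=\Sigma_\alpha$ for some $\alpha$ such that
$h_C(\alpha)=M$.
\end{theorem}

\begin{proof}
By Lemma \ref{bounds}, for every $\te$,
\begin{align*}
h_C(\te)-h_K(\te)&\le h_C(\te)\le M,\\
h_K(\te)-h_C(\te)&\le\tfrac\pi2-h_C(\te)
\le\tfrac12\,h_C(\te+\tfrac\pi2)+\tfrac12\,h_C(\te-\tfrac\pi2)\le M .
\end{align*}
Equality throughout one of these lines forces $K=\Sigma_\alpha$ and
$h_C(\alpha)=M$, with $\alpha=\te$ for the first line and $\alpha=\te+\pi/2$ for
the second. Conversely, such a segment is at distance $M$ from $C$, because its
support function vanishes at $\alpha$.
\end{proof}

\subsection{The case of the $L^2$ distance}
For $K\in\A$ let $\gamma_n(K):=\frac1{2\pi}\int_\T h_K\,e^{in\te}\,d\te$.
Then $\gamma_0=1$ and $\gamma_{\pm1}=0$, while for $n\ge2$ formula \eqref{parts}
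gives
\begin{equation}\label{coef}
\gamma_n(K)=\frac1{1-n^2}\int_\T e^{in\te}\,d\mu_K,
\qquad |\gamma_n(K)|\le\frac1{n^2-1}.
\end{equation}
We measure how much $K$ differs from a segment by the variance
$$V(K):=\int_\T|e^{2i\te}-\zeta|^2\,d\mu_K,\qquad\mbox{where}\quad
\zeta:=\int_\T e^{2i\te}\,d\mu_K .$$
It vanishes exactly when $\mu_K$ is carried by two antipodal points, that is,
when $K$ is a segment.

\begin{lemma}\label{odd}
For every odd $n\ge3$ we have $|\gamma_n(K)|\le V(K)/8$.
\end{lemma}

\begin{proof}
Write $n=2k-1$ and $z=e^{2i\te}$. The segment from $\zeta$ to $z$ lies in the
closed unit disc, so Taylor's formula gives
$$\bigl|z^k-\zeta^k-k\zeta^{k-1}(z-\zeta)\bigr|
\le\frac{k(k-1)}2\,|z-\zeta|^2=\frac{n^2-1}8\,|z-\zeta|^2 .$$
Multiplied by $e^{-i\te}$, the expression inside the left modulus becomes
$e^{in\te}$ plus a linear combination of $e^{i\te}$ and $e^{-i\te}$.
Integrating and using \eqref{closed}, we get
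$|\int_\T e^{in\te}\,d\mu_K|\le\frac{n^2-1}8V(K)$. Now apply \eqref{coef}.
\end{proof}

We compare $K$ with the segments $\Sigma_\alpha$, where $\alpha$ is distributed
according to $\mu_K$. This choice is suggested by the classical representation
of $\frac12(K-K)$ as a Minkowski average of segments. It leads to a quantitative
form of \cite[Theorem 3.5]{HH}.

\begin{theorem}\label{L2}
For all $C,K\in\A$,
\begin{equation}\label{gap}
\int_\T d_2(C,\Sigma_\alpha)^2\,d\mu_K(\alpha)-d_2(C,K)^2\ \ge\ \frac{5\pi}{72}\,V(K).
\end{equation}
Consequently, the sets of $\A$ farthest from $C$ for $d_2$ are exactly the
segments $\Sigma_\alpha$ for which $\alpha$ minimizes
$\int_0^\pi h_C(\te+\alpha)\sin\te\,d\te$.
\end{theorem}

\begin{proof}
By Parseval's identity, the left side of \eqref{gap} is $4\pi\sum_{n\ge2}D_n$,
where
$$D_n:=\int_\T|\gamma_n(\Sigma_\alpha)-\gamma_n(C)|^2\,d\mu_K(\alpha)
-|\gamma_n(K)-\gamma_n(C)|^2 .$$
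For even $n$, \eqref{coef} shows that
$\gamma_n(\Sigma_\alpha)=e^{in\alpha}/(1-n^2)$ has mean $\gamma_n(K)$ with
respect to $\mu_K$, so $D_n$ is its variance. Thus $D_n\ge0$, and $D_2=V(K)/9$.
For odd $n$ we have $\gamma_n(\Sigma_\alpha)=0$, so Lemma \ref{odd} and
\eqref{coef} give
$$D_n\ge-|\gamma_n(K)|\,\bigl(|\gamma_n(K)|+2|\gamma_n(C)|\bigr)
\ge-\frac{V(K)}8\cdot\frac3{n^2-1}.$$
The sum of $1/(n^2-1)$ over odd $n\ge3$ telescopes to $1/4$. Hence
$$\sum_{n\ge2}D_n\ge\Bigl(\frac19-\frac3{32}\Bigr)V(K)=\frac5{288}\,V(K),$$
which proves \eqref{gap}.

If $K$ is not a segment, then $V(K)>0$, and some segment is strictly farther from
$C$ than $K$ is. It remains to compare the segments with one another. Expanding
the square and using $\int_\T h_C\sin(\te-\alpha)\,d\te=0$, we find
\begin{equation}\label{seg}
d_2(C,\Sigma_\alpha)^2=\frac{\pi^3}4+\int_\T h_C^2\,d\te
-2\pi\int_0^\pi h_C(\te+\alpha)\sin\te\,d\te .
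\end{equation}
This is continuous in $\alpha$, so it attains its maximum, and it does so exactly
where the last integral is least.
\end{proof}

\begin{remark}
In the arXiv version of \cite{HH}, the statement of Theorem 3.5 asks that
$\alpha$ maximize the last integral. The identity \eqref{seg}, which is also
derived there, shows that a minimum is intended.
\end{remark}

\begin{remark}
Theorem \ref{L2} needs some restriction on the perimeter of $C$. Let $C_0\in\A$
have the support function $1+\frac18\cos3\te$. Then
$d_2(\lambda C_0,-C_0)^2-d_2(\lambda C_0,\Sigma_\alpha)^2$ equals
$\pi\lambda/32$ plus a constant independent of $\lambda>0$ and $\alpha$.
For large $\lambda$, the set $-C_0\in\A$ is therefore farther from $\lambda C_0$
than every segment of $\A$.
\end{remark}

\end{document}
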